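# Projecting Inconsistent Marginals through Herding: A Short Proof from a Single Face

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Chen, Gelfand, Fowlkes and Welling that herding, driven by inconsistent marginals, approaches their projection onto the marginal polytope at rate $1/T$. The proof avoids the perceptron cycling theorem: it fixes one face of the polytope and checks, in two cases, that one potential never increases. It needs no nondegeneracy assumption and gives an explicit constant.

## 1. Introduction

Herding [11] turns a list of target moments into a deterministic sequence of states. It has been applied to classification [7], numerical integration [5] and image segmentation [4], and it is an instance of the Frank–Wolfe method [2]. In segmentation the targets come from separately trained classifiers, so they may fit no joint distribution. Chen, Gelfand, Fowlkes and Welling [4, Proposition 1] showed that the herding averages then converge to the nearest consistent moments at rate $1/T$.

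Their proof subtracts a linear drift from the weights and applies the perceptron cycling theorem (PCT) to what remains. The difficulty lies in the PCT, which Block and Levin [3] proved following work of Efron and of Minsky and Papert. Later proofs trap the weights in a specially built convex body. Amaldi and Hauser [1] intersect Euclidean cylinders (see also the account in [8]). Czerwiński et al. [6] build a body recursively along chains of subspaces. Harks [8] uses polarity and linear programming duality to build a polytope with one facet for each proper face of the hull of the updates. His $1/T$ rate for the wider class of strongly monotone variational inequalities [9] rests on that construction.

Much less is needed under an extra assumption. If the target is in the relative interior of the polytope, one can simply expand the squared norm of the weights [5]. If the projection is in the relative interior of the face exposed by the drift, one can wait until the algorithm stays on that face and then argue inside it. This is the approach of [12] and [10] for Frank–Wolfe methods. The theorem of [4] assumes neither condition. Can it be proved just as directly?

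We show that it can. We use the *smallest* face containing the projection, and subtract from the weights both the drift, as in [4], and a long fixed vector exposing that face. Steps in the face then obey the estimate of [5], so a whole run of them raises the squared norm by at most a constant. Every step off the face lowers it by more than that constant. The smallest face and its exposing vectors are classical, and they also enter the construction in [8]. Our observation is that, after the shift, no other face has to be considered.

The proof is simpler than the earlier complete proofs known to us because 1) it uses no cycling theorem, 2) it replaces their inductions and families of subspaces or faces by one orthogonal projection, and 3) it needs no preliminary convergence rate or burn-in time.

## 2. Herding and the Marginal Polytope

Let $\mathbf y$ range over a finite set of labelings, with feature vectors $\psi(\mathbf y)\in\mathbb R^D$. The input image is fixed and omitted from the notation. The marginal polytope $\mathcal M$ is the convex hull of the feature vectors. Given a target $\bar\psi$, initial weights $w_0$ and a stepsize $\eta>0$, herding iterates

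$$\mathbf y_t\in\arg\max_{\mathbf y}\ \langle w_{t-1},\psi(\mathbf y)\rangle, \tag{1}$$

$$w_t=w_{t-1}+\eta\,\big(\bar\psi-\psi(\mathbf y_t)\big). \tag{2}$$

We write $\tilde\psi_T=\frac1T\sum_{t=1}^T\psi(\mathbf y_t)$. All norms are Euclidean.

### 2.1. Herding Interior Moments

We first recall the argument of [5], on which ours is modeled. Take $\eta=1$, and suppose that $\mathcal M$ lies between the balls of radii $r>0$ and $R$ centered at $\bar\psi$. Then Eqns. 1 and 2 give

$$\|w_t\|^2\le\|w_{t-1}\|^2+R^2-2r\|w_{t-1}\|. \tag{3}$$

The norm can grow only when it is below $R^2/(2r)$, so the weights are bounded. Since $w_0-w_T=T(\tilde\psi_T-\bar\psi)$, the rate $1/T$ follows.

### 2.2. Herding Arbitrary Moments

When $\bar\psi\notin\mathcal M$ there is no inner ball and the weights diverge. The averages still converge.

**Proposition 1** ([4]). *Let $\bar\psi\in\mathbb R^D$, and let $\bar\psi_{\mathcal M}$ be its Euclidean projection onto $\mathcal M$. There is a constant $C$, depending only on the feature vectors and on $\bar\psi$, such that for every $w_0$, every $\eta>0$, every way of breaking ties and every $T\ge1$,*

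$$\|\tilde\psi_T-\bar\psi_{\mathcal M}\|\le\frac{C+2\|w_0\|/\eta}{T}. \tag{4}$$

The complete proof is in Appendix A. It treats targets outside $\mathcal M$, on its boundary and inside it in the same way.

As noted in [4], feature-dependent stepsizes $\eta_\alpha>0$ reduce to this case. Multiply $\psi_\alpha$ and $\bar\psi_\alpha$ by $\sqrt{\eta_\alpha}$ and divide $w_\alpha$ by $\sqrt{\eta_\alpha}$. The limit is then the projection in the norm $(\sum_\alpha\eta_\alpha x_\alpha^2)^{1/2}$.

We also recover the consequence drawn in [4] for a common stepsize.

**Corollary 2** ([4]). *If $\bar\psi\in\mathcal M$, then $\tilde\psi_T\to\bar\psi$. Otherwise the limit of $\tilde\psi_T$ is strictly closer than $\bar\psi$ to every $\bar\psi_{\rm true}\in\mathcal M$.*

## 3. Application: A Chain of Three Super-Pixels

A small segmentation problem shows why the drift alone does not find the right face. Take three binary labels, with features and target

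$$\psi(\mathbf y)=\big(y_1,\ y_2,\ y_3,\ \mathbb I[y_1\ne y_2],\ \mathbb I[y_2\ne y_3]\big),\qquad \bar\psi=(0.8,\ 0.4,\ 0.3,\ 0.1,\ 0.2).$$

The target is inconsistent: the first two marginals differ by $0.4$, while the boundary between them has probability $0.1$.

Give the labelings $000,100,110,111$ the probabilities $0.3,0.2,0.2,0.3$. Their mean is $\mu=(0.7,0.5,0.3,0.2,0.2)$. The vector $d=\bar\psi-\mu$ satisfies

$$\langle d,\psi(\mathbf y)-\mu\rangle=-0.2\,\mathbb I[y_1<y_2]\le0,$$

so $\mu=\bar\psi_{\mathcal M}$. The drift $td$ does not penalize the labelings $001$ and $101$. However, for $n=(1,0,-1,-1,-1)$ we have

$$\langle n,\psi(\mathbf y)-\mu\rangle=-2\,\mathbb I[y_1<y_2]-2\,\mathbb I[y_2<y_3],$$

so no distribution with mean $\mu$ gives them positive probability. The projection therefore lies on the relative boundary of the face exposed by $d$, and the interior argument does not apply in that face. Our proof shifts the weights by a multiple of $n$. By Remark 4, herding eventually produces only $000,100,110$ and $111$.

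## 4. Conclusion

The $1/T$ rate for inconsistent marginals follows from the estimate for interior targets, applied on the smallest face containing the projection, together with one fixed shift of the weights. The saving comes from using more of Eqn. 1. The reduction to the PCT records only that the chosen state scores at least as well as the projection. We use that it scores at least as well as every point of the face.

The authors of [4] also remark that global maximization can be replaced by a sign condition. That extension is not part of Proposition 1, and we give it a separate short proof in Appendix B.

## A. Proof of Proposition 1

*Proof.* Dividing the weights by $\eta$, we may take $\eta=1$. Put

$$V=\{\psi(\mathbf y)-\bar\psi_{\mathcal M}\}_{\mathbf y},\qquad v_t=\psi(\mathbf y_t)-\bar\psi_{\mathcal M},\qquad d=\bar\psi-\bar\psi_{\mathcal M}.$$

Then $V$ is finite, $0\in\operatorname{conv}V$, the vector $v_t$ maximizes $\langle w_{t-1},\cdot\rangle$ over $V$, and $w_t=w_{t-1}+d-v_t$.

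Call a vector $n$ a *normal* if $\langle n,v\rangle\le0$ for all $v\in V$. For $v\in V$ and $0<s\le1$, the definition of the projection gives $\|d-sv\|^2\ge\|d\|^2$. Expanding and letting $s\to0$ shows that $d$ is a normal.

Choose a normal $n$ whose zero set $F=\{v\in V:\langle n,v\rangle=0\}$ has the fewest elements. It is nonempty because $0\in\operatorname{conv}V$. Let $P$ be the orthogonal projection onto $\operatorname{span}F$, so that $Pn=0$. We need the following standard properties of this smallest face.

**Lemma 3.** *We have $Pd=0$, and there is $r>0$ such that $\max_{v\in F}\langle x,v\rangle\ge r\|Px\|$ for all $x\in\mathbb R^D$.*

*Proof.* If $\langle x,\cdot\rangle\le0$ on $F$, then $Px=0$. Otherwise, for small $\epsilon>0$, the vector $n+\epsilon x$ would be a normal with a smaller zero set. Taking $x=d$ gives the first claim. It also follows that $\max_{v\in F}\langle x,v\rangle$ is positive on the unit sphere of $\operatorname{span}F$. Let $r$ be its minimum there (any $r>0$ will do if $F=\{0\}$). The second claim holds because $\langle x,v\rangle=\langle Px,v\rangle$ for $v\in F$. □

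Let $R>0$ bound the norms of the vectors in $V$, and set $\rho=R+R^2/(2r)$. Scale $n$ so that $\langle n,v\rangle\le-\rho^2$ for all $v\in V\setminus F$. The shifted weights

$$u_t=w_t-td-n$$

satisfy $u_t=u_{t-1}-v_t$ and $Pu_t=Pw_t$. Since $d$ is a normal and $v_t$ is a maximizer, Lemma 3 gives

$$\langle u_{t-1}+n,\,v_t\rangle\ \ge\ \langle w_{t-1},v_t\rangle\ \ge\ r\|Pu_{t-1}\|.$$

Expanding $\|u_{t-1}-v_t\|^2$, we obtain

$$\|u_t\|^2\le\|u_{t-1}\|^2+R^2-2r\|Pu_{t-1}\|+2\langle n,v_t\rangle. \tag{5}$$

Define

$$\Phi(u)=\|u-Pu\|^2+\max\{\|Pu\|^2,\rho^2\},$$

so that $\|u\|^2\le\Phi(u)\le\|u\|^2+\rho^2$. We claim that $\Phi(u_t)\le\Phi(u_{t-1})$.

*If $v_t\notin F$,* then Eqn. 5 and the scaling of $n$ give

$$\Phi(u_t)\le\|u_t\|^2+\rho^2\le\|u_{t-1}\|^2+R^2-\rho^2<\Phi(u_{t-1}). \tag{6}$$

*If $v_t\in F$,* then $u-Pu$ does not change. By Eqn. 5, $\|Pu\|$ can grow only if $\|Pu_{t-1}\|<R^2/(2r)$, and in that case $\|Pu_t\|\le\|Pu_{t-1}\|+R<\rho$. So neither term of $\Phi$ grows.

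It follows that $\|u_T\|^2\le\Phi(u_0)\le\|u_0\|^2+\rho^2$. Therefore

$$T\,\|\tilde\psi_T-\bar\psi_{\mathcal M}\|=\|u_0-u_T\|\le2\|u_0\|+\rho\le2\|w_0\|+2\|n\|+\rho,$$

which is Eqn. 4 with $C=2\|n\|+\rho$. □

**Remark 4.** *If $F\ne V$, let $\gamma$ be the distance from $V\setminus F$ to the hyperplane $n^\perp$. We may take $\|n\|=\rho^2/\gamma$, which gives $C=\rho+2\rho^2/\gamma$. If $F=V$, we may take $n=0$ and $C=\rho$. Moreover, by Eqn. 6 each step outside $F$ lowers $\Phi$ by at least $\rho^2-R^2$, so there are at most $\Phi(u_0)/(\rho^2-R^2)$ such steps.*

For Corollary 2, the limit is $\bar\psi_{\mathcal M}$ by Proposition 1. Put $v=\bar\psi_{\rm true}-\bar\psi_{\mathcal M}\in\operatorname{conv}V$. Then $\langle d,v\rangle\le0$, so $\|\bar\psi-\bar\psi_{\rm true}\|^2=\|d-v\|^2\ge\|d\|^2+\|v\|^2$. This exceeds $\|v\|^2$ whenever $\bar\psi\notin\mathcal M$.

## B. Herding without Global Maximization

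Nothing above depends on this appendix. In the notation of Appendix A, Remark 4 of [4] says that the rate $1/T$ persists if Eqn. 1 is weakened to $\langle w_{t-1}-(t-1)d,\,v_t\rangle\ge0$. This follows by applying the PCT to $z_t=w_t-td$.

Our potential $\Phi$ is the larger of $\|u\|^2$ and $\operatorname{dist}(u,\operatorname{span}F)^2+\rho^2$. Taking a maximum over more subspaces proves the PCT itself. The sublevel sets are then intersections of cylinders, an idea due to [1], and $\delta$ below is the separation parameter used in [6].

**Proposition 5** (PCT [3]). *Let $V\subset\mathbb R^D$ be finite. Every sequence with $z_t=z_{t-1}-v_t$, $v_t\in V$ and $\langle z_{t-1},v_t\rangle\ge0$ is bounded.*

*Proof.* Rescale so that $\|v\|\le1$ on $V$. Let $S$ range over the subspaces spanned by subsets of $V$, including $\{0\}$. Choose $\delta\in(0,1]$ with $\operatorname{dist}(v,S)\ge\delta$ whenever $v\in V\setminus S$. Put $K=3/\delta$ and

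$$\Psi(z)=\max_S\ \big[\operatorname{dist}(z,S)^2+K^{2\dim S}\big].$$

Since $\Psi(z)\ge\|z\|^2$, it suffices to show that $\Psi(z_t)$ never increases.

Suppose that $\Psi(z_t)>\Psi(z_{t-1})$, and let $S$, of dimension $k$, attain the maximum at $z_t$. Write $z_t=a+b$ with $a\in S$ and $b\perp S$, and let $e$ be the component of $v_t$ orthogonal to $S$. The increase forces $\|b+e\|<\|b\|$. Hence $\langle b,e\rangle<0$, and $e\neq0$ gives $\|e\|\ge\delta$. Comparing $S$ with $\{0\}$ in the maximum gives $\|a\|\le K^k$. Since $\langle z_t,v_t\rangle\ge-1$,

$$0<-\langle b,e\rangle=\langle a,v_t\rangle-\langle z_t,v_t\rangle\le2K^k.$$

Now replace $S$ by $S+\mathbb Rv_t$. The squared distance from $z_t$ falls by $\langle b,e\rangle^2/\|e\|^2\le4K^{2k}/\delta^2$, while the second term rises by $(K^2-1)K^{2k}\ge8K^{2k}/\delta^2$. This contradicts the choice of $S$. □
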